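\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cd}{\overset{d}{\to}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Asymptotic Normality for the Extrinsic Single-index Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The extrinsic single-index estimator for spherical data chooses an index and a bandwidth together, by leave-one-out cross-validation of a robust local linear fit. Limit theory for such estimators usually rests on long expansions of the criterion or on maximal inequalities for $U$-processes. This article gives an elementary proof of the asymptotic normality theorem of Hong, Scealy, Wood and Yang. We replace the local fit by two explicit iterations of its score equation and hold out $\sqrt n$ observations at a time. The inequalities of Bernstein and Azuma--Hoeffding then show that the estimator minimizes a parametric criterion to within $o_P(1/n)$. The fitted link is never differentiated, and no preliminary localization of the index is assumed. The original statement leaves the estimator undetermined at very small bandwidths, so it needs amending. We list the bandwidth and regularity conditions that we add.
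\end{abstract}

\section{Introduction}
Single-index regression describes a response through an unknown link, evaluated at one linear combination of the predictors. Hong, Scealy, Wood and Yang (2025), hereafter HSWY, adapt this model to a response on the unit sphere and fit it with a general, possibly nonconvex, loss. Their main result, Theorem~3.1, states that the estimated index is asymptotically normal with a sandwich covariance. The difficulty is one of precision. The criterion must be controlled to order $1/n$, whereas estimating the link perturbs it by about $n^{-4/5}$.

Existing arguments are of two kinds. \emph{Direct expansions} go back to H\"ardle, Hall and Ichimura (1993), who decompose the least squares criterion for indices within $O(n^{-1/2})$ of the truth and bandwidths of order $n^{-1/5}$. HSWY describe their proof as an extension of that decomposition to M-estimation. We have not seen their supplement and use none of their auxiliary results. Xu et al.\ (2026) expand the score and Hessian of a different leave-one-out criterion under a Gaussian design.

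\emph{Process methods} bound the remainder by maximal inequalities for empirical processes or $U$-processes (Delecroix, Hristache and Patilea, 2006; Ichimura and Lee, 2010). The work closest to ours is that of Delecroix et al.\ and of Hristache, Li and Patilea (2016). It treats the explicit Nadaraya--Watson smoother, with bandwidths between $n^{-1/4}$ and $n^{-1/8}$. A robust local fit is defined only implicitly, which is a further obstacle.

Our proof makes three simplifications. First, two fixed-point iterations reproduce the local fit up to an error that can be discarded outright. Second, everything in the criterion except one linear term can be computed from a fit that omits a whole fold of $\sqrt n$ observations. These terms are then averages of independent variables, and the linear term is a sum of two martingales. Third, the resulting expansion holds for all indices and a wide range of bandwidths. It therefore yields consistency, the localization of the bandwidth and the limit law together. Beyond classical inequalities and convergence theorems, we quote only the textbook theorem on parametric M-estimators.

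The ingredients have precedents. Separating a parametric criterion from a remainder is the strategy of H\"ardle et al.\ and Delecroix et al. Conditioning on a training sample is the sample splitting of Schick (1986), and Chen, Syrgkanis and Austern (2022) use stability as a substitute for it. Our folds are a one-level form of the block arguments of Feldman and Vondr\'ak (2019) and Bousquet, Klochkov and Zhivotovskiy (2020). The martingale form of a degenerate double sum appears in Hall (1984). Lemma~\ref{l:oracle} uses a least favorable submodel of the kind in Murphy, van der Vaart and Wellner (1999), and the consistency steps follow Wald (1949).

Section~\ref{sec:model} defines the estimator. Section~\ref{sec:asym} states the theorem and explains where its hypotheses differ from those printed in HSWY, and Section~\ref{sec:conc} concludes. The assumptions are in the Appendix. Complete proofs follow it, in the Supplementary Material.

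\section{Model and Estimation Methods}\label{sec:model}
\subsection{The model}
Let $Z=(X,Y)\in\R^p\times\mathbb S^{d-1}$ have law $P$, with $d\ge3$, and let $|\cdot|$ be the Euclidean norm. Put
\[
\Theta=\{\theta\in\R^{p-1}:|\theta|<1\},\qquad \beta(\theta)=\big(\sqrt{1-|\theta|^2},\,\theta^T\big)^T,
\]
and let $\B$ be the closure of $\beta(\Theta)$. For $\beta\in\B$ write $U_\beta=\beta^TX$. The model states that $Y$ and $X$ are conditionally independent given $U=U_{\beta_0}$, where $\beta_0=\beta(\theta_0)$ and $\theta_0\in\Theta$. For a loss $\psi:\R^d\to\R$, define
\[
\mu_\beta(u)=\operatorname*{arg\,min}_{a\in\R^d}\E[\psi(Y-a)\mid U_\beta=u],\qquad m_\beta(x)=\mu_\beta(\beta^Tx),\qquad \mu=\mu_{\beta_0}.
\]
Primes on $\mu_\beta$ denote derivatives in $u$.

\subsection{The estimator}
Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $K$ be a kernel. Denote by $\hat\mu^{(-i)}_{\beta,h}(u)$ the intercept $a$ of any minimizer, over $a,b\in\R^d$, of
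\begin{equation}\label{e:local}
\sum_{j\ne i}\psi\big(Y_j-a-b(\beta^TX_j-u)\big)\,K\big((\beta^TX_j-u)/h\big).
\end{equation}
The cross-validation criterion and its \emph{oracle} counterpart are
\[
\hat S(\beta,h)=\frac1n\sum_{i=1}^n\psi\big(Y_i-\hat\mu^{(-i)}_{\beta,h}(\beta^TX_i)\big),\qquad
\tilde S(\beta)=\frac1n\sum_{i=1}^n\psi\big(Y_i-m_\beta(X_i)\big).
\]
The estimator $(\hat\theta,\hat h)$ minimizes $\hat S(\beta(\theta),h)$ over $\Theta\times\mathcal H_n$, where $\mathcal H_n$ is a set of bandwidths. A tolerance of $o(1/n)$ in this minimization is allowed. We write $\hat\beta=\beta(\hat\theta)$.

\section{Asymptotic Results}\label{sec:asym}
Let $J$ be the Jacobian of $\beta(\cdot)$ at $\theta_0$, and let $V=X-\E[X\mid U]$. With $F$ and $G$ as in Assumption (A3), the matrices of HSWY are
\begin{align*}
W_0&=\E\big[\mu'(U)^TF(U;\beta_0)\mu'(U)\;J^TVV^TJ\big],\\
M_0&=\E\big[\mu'(U)^TG(U;\beta_0)\mu'(U)\;J^TVV^TJ\big].
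\end{align*}

\begin{theorem}\label{t:main}
Suppose that (A1)--(A4) and (R) hold and that $W_0$ is invertible. With $\ell=\log n$, suppose that either
\begin{enumerate}[label=(\roman*),nosep]
\item $\mathcal H_n=[\ell^4/n,\ \ell^{-4}]$, or
\item $\mathcal H_n=[\ell^4/n,\ \infty)$ and (B) holds.
\end{enumerate}
Then $\tilde S(\hat\beta)\le\min_{\B}\tilde S+o_P(1/n)$, and
\[
\sqrt n\,(\hat\theta-\theta_0)\cd N\big(0,\;W_0^{-1}M_0W_0^{-1}\big).
\]
\end{theorem}

The delta method gives the corresponding statement for the direction.

\begin{corollary}
Under the same conditions, $\sqrt n(\hat\beta-\beta_0)\cd N(0,JW_0^{-1}M_0W_0^{-1}J^T)$.
\end{corollary}

\begin{remark}
HSWY minimize over all $h>0$ and put no condition on $K$. Read literally, that statement cannot be proved. Take least squares, a compactly supported kernel, any $\theta$, and $h$ smaller than every gap between the indices. Then \eqref{e:local} vanishes identically at $u=\beta^TX_i$. Hence $Y_i$ is an admissible fitted value, and $\theta$ minimizes the criterion. Our lower limit $\ell^4/n$ is within logarithmic factors of the scale at which windows become empty.

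At the other end, cross-validation has no reason to drive $h$ to zero if a fixed bandwidth already reproduces the link, as happens when $\mu$ is affine. Condition (B) excludes this in case (ii). Case (i) needs no such condition and includes affine links. In both cases, $\mathcal H_n$ may be replaced by any subset containing a bandwidth of order $n^{-1/5}$, with the same proof.
\end{remark}

\begin{remark}
The estimator is otherwise that of HSWY, and the limit law is theirs, but our regularity conditions are not a subset of theirs. We take their conditions uniformly over the closed hemisphere $\B$, with each index supported on an interval. We also replace their (A5) by the Lipschitz condition (R). The Appendix checks (R) for least squares, the exponential squared loss, Tukey's biweight, the spatial median and, under a mild proviso, Huber's loss. We make no claim for losses that satisfy their (A5) but not (R). On the other hand, we need no derivatives of the index density and no third derivative of the link.
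\end{remark}

\begin{remark}
The choice of fold size comes from a count of exponents. Ignore logarithms and take $h=n^{-1/5}$, so that the local fit has error $r=n^{-2/5}$. Terms of order $r^3$ are $o(1/n)$, and only terms of order $r^2$ need care. Omitting a fold of $m$ observations changes them by a fraction $(m/n)^{1/2}$, while averaging over the fold gains a factor $m^{-1/2}$. For $m=\sqrt n$ both errors are $r^2n^{-1/4}=n^{-21/20}$. The folds occur only in the proof.
\end{remark}

\section{Conclusion}\label{sec:conc}
This article reduces the extrinsic single-index estimator to a parametric M-estimator by a single expansion of the cross-validation criterion. The proof uses the sphere only through the boundedness of $Y$, so it applies to other compact embedded response spaces. Two extensions remain to be studied. One is to losses with a discontinuous gradient, such as the coordinatewise $\ell_1$ loss. The other is the unrestricted bandwidth search when (B) fails.

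\section*{Appendix}
Let $\mathcal X$ be the support of $X$, and let $\mathcal D=\{(\beta,\beta^Tx):\beta\in\B,\ x\in\mathcal X\}$. The first four assumptions correspond to those of HSWY with the same labels.
\begin{enumerate}[label=(A\arabic*)]
\item $\mathcal X$ is compact and each $\beta^T\mathcal X$ is an interval. The density $f_\beta(u)$ of $U_\beta$ is positive and continuous on $\mathcal D$.
\item On $\mathcal D$, the functions $\mu_\beta(u)$ and $\mu_\beta'(u)$ are Lipschitz and $\mu''_\beta(u)$ is continuous. For $\beta\in\B\setminus\{\beta_0\}$, $P\{m_\beta(X)\ne\mu(U)\}>0$.
\item With $\xi_\beta=\psi'(Y-m_\beta(X))$, the matrices
\[
F(u;\beta)=\E[\psi''(Y-m_\beta(X))\mid U_\beta=u],\qquad G(u;\beta)=\E[\xi_\beta\xi_\beta^T\mid U_\beta=u]
\]
are continuous and positive definite on $\mathcal D$.
\item $\zeta_\beta(t|u)=\E[\psi(Y-\mu_\beta(u)+t)\mid U_\beta=u]$ is continuous on $\R^d\times\mathcal D$, and $t=0$ is its only minimizer.
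\end{enumerate}
The next condition concerns the kernel and the loss.
\begin{enumerate}
\item[(R)] $K$ is a symmetric Lipschitz density supported in $[-1,1]$, with $K(0)>0$. The loss is locally Lipschitz, and $\psi(t)\to\sup\psi\le\infty$ as $|t|\to\infty$. On a neighborhood of $\{\mu_\beta(u):(\beta,u)\in\mathcal D\}$, the maps
\[
a\mapsto\psi'(y-a)\qquad\text{and}\qquad a\mapsto F_x(a):=\E[\psi''(Y-a)\mid X=x]
\]
are Lipschitz, uniformly in $y$ and $x$.
\end{enumerate}
The last condition is used only in case (ii) of the theorem.
\begin{enumerate}
\item[(B)] For each $\beta\in\B$ and $h\in(0,\infty]$, the expectation of \eqref{e:local} has a unique minimizer for almost every $u\in\beta^T\mathcal X$. Its intercept $\mu_{\beta,h}(u)$ satisfies $P\{\mu_{\beta,h}(U_\beta)\ne\mu(U)\}>0$.
\end{enumerate}

Least squares, the exponential squared loss and the radial Tukey biweight have locally Lipschitz Hessians, so they satisfy (R). For $\psi(t)=|t|$, suppose as in HSWY that $Y$ has a conditional density. Moving a point $a$ with $|a|\ge1$ toward the origin then reduces its expected distance to $Y$. Hence the $\mu_\beta(u)$ form a compact subset of the open unit ball, where $a\mapsto|y-a|$ is smooth.

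The radial Huber loss has a Lipschitz gradient, and its Hessian is Lipschitz on either side of one sphere. Suppose that the conditional density of $Y$ is bounded and that $\mu_\beta$ does not vanish. Then $|Y-a|^2=1+|a|^2-2a^TY$ has a bounded conditional density for the relevant $a$, and so $F_x$ is Lipschitz.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1\quad Conventions and a martingale bound}
By (R), $\psi$ is bounded below, and we take $\psi\ge0$. By (A4), $\E[\xi_\beta\mid U_\beta]=0$. Let $\delta=|\beta-\beta_0|$. Unless stated otherwise, $\ell^4/n\le h\le\bar h_n$, where $\ell^{-4}\le\bar h_n\to0$, and $\bar h_n=\ell^{-4}$ if $\mu$ is affine. Put
\[
\omega=\begin{cases}h\delta,&\mu\text{ affine},\\ h^2,&\text{otherwise},\end{cases}\qquad
s=\Big(\frac{\ell}{nh}\Big)^{1/2},\qquad r=\omega+s,\qquad \kappa=r+\ell^{1/2}n^{-1/4}.
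\]
All four tend to zero uniformly.

A bound on a random quantity means the following. For every $q$, with constants depending on $q$, it holds for large $n$ with probability at least $1-n^{-q}$, simultaneously for all values of the parameters. Every tail inequality below is applied to a function of finitely many bounded parameters whose Lipschitz constant is polynomial in $n$. (Indicators of intervals are first majorized by Lipschitz functions.) A union bound over a net of polynomial size therefore gives the uniformity. It costs an additive $O(n^{-2})$, which we omit because $r^3\ge n^{-3/2}$.

For $I\subset\{1,\dots,n\}$, let $P_I$ be the empirical measure of $(Z_j)_{j\in I}$. The subscript $-i$ stands for $I=\{j:j\ne i\}$. Call a function $f$ of $Z$ \emph{local} if $|f|\lesssim1/h$ and $P|f|\lesssim1$. For such $f$, Bernstein's inequality gives
\begin{equation}\label{e:bern}
|(P_I-P)f|\lesssim\Big(\frac{\ell}{|I|h}\Big)^{1/2}+\frac{\ell}{|I|h},
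\end{equation}
which is $O(s)$ when $|I|\ge n/2$.

\begin{lemma}\label{l:mart}
Suppose that $k(z,\cdot)$ is local, $|\E k(z,Z)|\le a$ and $\E k(Z,z)=0$, uniformly in $z$. If $|I|\ge n/2$, then
\[
n^{-2}\sum_{i,j\in I,\ i\ne j}k(Z_i,Z_j)=O\big((a+s)\sqrt{\ell/n}\big).
\]
\end{lemma}
\begin{proof}
The variables $D_i=n^{-1}\sum_{j\in I,\,j<i}k(Z_i,Z_j)$ are martingale differences. Conditionally on $Z_i$, \eqref{e:bern} shows that $|D_i|\le C(a+s)$ except with probability $n^{-q}$. Truncate $D_i$ at this level. Since always $|D_i|\lesssim n$, the conditional means of the truncated variables have $L^1$ norm $O(n^{1-q})$, and they are negligible by Markov's inequality. Azuma's inequality now gives $n^{-1}\sum_iD_i=O((a+s)\sqrt{\ell/n})$. Reverse the order of the sample to treat $j>i$.
\end{proof}

\subsection*{S2\quad The local fit}
Fix $x\in\mathcal X$ and $u=\beta^Tx$. Define
\[
T=\frac{U_\beta-u}{h},\qquad w=\frac{K(T)}h,\qquad \Pi=(I_d,\ TI_d),\qquad \tau=\mu_\beta(u)+hT\mu_\beta'(u).
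\]
Every candidate line in \eqref{e:local} is $\tau+\Pi\gamma$ for some $\gamma\in\R^{2d}$. For small $\gamma$, the score and the population Hessian are
\[
g_\gamma=w\,\Pi^T\psi'(Y-\tau-\Pi\gamma),\qquad H=\E\big[w\,\Pi^TF_X(m_\beta(X))\,\Pi\big].
\]
By (A1), $w$ is local, and $\beta^T\mathcal X$ contains $[u-h,u]$ or $[u,u+h]$. Hence $Pw\asymp1$, and by (A3) the eigenvalues of $H$ are bounded above and away from zero.

With $x_t=x+t(X-x)$, we have
\begin{equation}\label{e:taylor}
m_\beta(X)-\tau=\beta^T(X-x)\int_0^1\big\{\mu_\beta'(\beta^Tx_t)-\mu_\beta'(\beta^Tx)\big\}\,dt .
\end{equation}
When $T=O(1)$, both factors are $O(h)$. If $\mu$ is affine, the integral vanishes at $\beta_0$ and is therefore also $O(\delta)$. In either case \eqref{e:taylor} is $O(\omega)$. Since $\E[\xi_\beta\mid U_\beta]=0$,
\begin{equation}\label{e:mean}
Pg_0=\E\big[w\,\Pi^T\bar F\,(m_\beta(X)-\tau)\big]=O(\omega),\qquad
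\bar F=\int_0^1F_X\big(\tau+t(m_\beta(X)-\tau)\big)\,dt.
\end{equation}
Now set
\[
\Lambda_I=H^{-1}P_Ig_0,\qquad N_I(\gamma)=\gamma+H^{-1}P_I(g_\gamma-g_0).
\]
The score equation $P_Ig_\gamma=0$ is equivalent to $\gamma=\Lambda_I+N_I(\gamma)$. Its first two iterates from zero are $\Lambda_I$ and $\Lambda_I+N_I(\Lambda_I)$. Let $\varphi(x,Z)$, $\lambda_I(x)$ and $\rho_I(x)$ be the first $d$ coordinates of $H^{-1}g_0$, $\Lambda_I$ and $N_I(\Lambda_I)$, respectively. These depend on $x$ only through $\beta^Tx$, and $\lambda_I(x)=P_I\varphi(x,\cdot)$.

Finally, partition $\{1,\dots,n\}$ into fixed folds, each of size of order $\sqrt n$.

\begin{lemma}\label{l:fit}
Let $i$ belong to the fold $B$, and let $I=B^c$. Uniformly in $x$, we have $\lambda_I=O(r)$, $\rho_I=O(r^2)$, $\lambda_{-i}-\lambda_I=O(r\kappa)$ and
\[
\hat\mu^{(-i)}_{\beta,h}(\beta^Tx)-m_\beta(x)=\lambda_{-i}(x)+\rho_I(x)+O(r^2\kappa).
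\]
\end{lemma}
\begin{proof}
\emph{Consistency.} The fit minimizes $P_{-i}[w\,\psi(Y-\tau-\Pi\gamma)]$. By (A4) and compactness, there are constants $c_1<c_2<\sup\psi$ with $\zeta_\beta(0|u)\le c_1$ on $\mathcal D$. By \eqref{e:bern} and \eqref{e:taylor}, the objective at $\gamma=0$ is at most $c_1Pw+o(1)$. For large $|\gamma|$ and $|T|\le1$, the loss is at least $c_2$, except for $T$ in an interval whose length tends to zero as $|\gamma|\to\infty$. An interval of length $\eta$ has empirical weight $O(\eta+s)$. So, outside a fixed ball, the objective exceeds its value at zero.

On that ball, the objective equals $\E[w\,\zeta_\beta(-\Pi\gamma|U_\beta)]+o(1)$ uniformly. If $|\gamma|$ is bounded away from zero, then so is $|\Pi\gamma|$ on a set carrying half of the weight. By (A4), the expectation then exceeds its value at zero by a fixed amount. Thus minimizers exist, and every minimizer $\hat\gamma$ is $o(1)$ and solves the score equation.

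\emph{Two iterations.} By \eqref{e:bern} and \eqref{e:mean}, $\Lambda_I=O(r)$. The population version of $N_I$ has derivative
\[
I_{2d}-H^{-1}\E[w\,\Pi^TF_X(\tau+\Pi\gamma)\,\Pi]=O(\omega+|\gamma|),
\]
and $(g_\gamma-g_{\gamma'})/|\gamma-\gamma'|$ is local. So \eqref{e:bern} gives, for small $\gamma$ and $\gamma'$,
\begin{equation}\label{e:contr}
|N_I(\gamma)-N_I(\gamma')|\lesssim(r+|\gamma|+|\gamma'|)\,|\gamma-\gamma'|.
\end{equation}
Since $N_I(0)=0$, it follows that $\rho_I=O(r^2)$. The same bounds hold with $-i$ in place of $I$. Apply them three times to $\hat\gamma=\Lambda_{-i}+N_{-i}(\hat\gamma)$. We obtain in turn $\hat\gamma=O(r)$, $\hat\gamma-\Lambda_{-i}=O(r^2)$ and
\[
\hat\gamma=\Lambda_{-i}+N_{-i}(\Lambda_{-i})+O(r^3).
\]

\emph{Removing the fold.} For local $f$, \eqref{e:bern} gives
\[
(P_{-i}-P_I)f=\frac{|B|-1}{n-1}\,(P_{B\setminus\{i\}}-P_I)f=O(sn^{-1/4}+s^2)=O(r\kappa).
\]
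Taking $f=g_0$ and $f=(g_\gamma-g_0)/|\gamma|$ yields $\Lambda_{-i}-\Lambda_I=O(r\kappa)$ and $N_{-i}(\gamma)-N_I(\gamma)=O(r\kappa|\gamma|)$. With \eqref{e:contr}, these give $N_{-i}(\Lambda_{-i})=N_I(\Lambda_I)+O(r^2\kappa)$.
\end{proof}

\subsection*{S3\quad Expansion of the criterion}
Let $R(\beta,h)=\hat S(\beta,h)-\tilde S(\beta)$, and let $b(x)=\E\varphi(x,Z)$, which is $O(\omega)$ by \eqref{e:mean}. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the law of $X$.

\begin{proposition}\label{p:R}
Uniformly in $\beta\in\B$ and $h$:
\begin{enumerate}[label=(\alph*),nosep]
\item $|R(\beta,h)|\lesssim r^2$;
\item $R(\beta,h)\ge c\{\|b\|^2+(nh)^{-1}\}-C\{r\sqrt{\ell/n}+r^2\kappa\}$;
\item if $\delta\le h$, then $|R(\beta,h)-R(\beta_0,h)|\lesssim r\delta(h+s/h)+r^2\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $q(Z,t)=\psi(Y-m_\beta(X)-t)-\psi(Y-m_\beta(X))+\xi_\beta^Tt$. By (R), for small $t$,
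\[
\nabla_tq=O(|t|),\qquad \E[q(Z,t)\mid X]=\tfrac12t^TF_X(m_\beta(X))\,t+O(|t|^3).
\]
Let $i\in B$ and $I=B^c$. By Lemma~\ref{l:fit}, the $i$th summand of $nR$ is
\[
-\xi_{\beta,i}^T\lambda_{-i}(X_i)+\big\{q(Z_i,\lambda_I(X_i))-\xi_{\beta,i}^T\rho_I(X_i)\big\}+O(r^2\kappa).
\]
Condition on $(Z_j)_{j\in I}$, on the event that the bounds for $\Lambda_I$ and $\rho_I$ hold. The terms in braces are then independent over $i\in B$ and of size $O(r^2)$. By Hoeffding's inequality, their average is within $O(r^2\ell^{1/2}n^{-1/4})$ of their mean. The term with $\rho_I$ has mean zero, since $\rho_I(X)$ is a function of $U_\beta$. Summing over the folds gives
\begin{equation}\label{e:exp}
R=Q-A+O(r^2\kappa),
\end{equation}
where
\begin{gather*}
Q=\sum_B\frac{|B|}{2n}\int\lambda_{B^c}(x)^TF_x(m_\beta(x))\,\lambda_{B^c}(x)\,dP(x),\\
A=\frac1{n(n-1)}\sum_{i\ne j}k_\beta(Z_i,Z_j),\qquad k_\beta(Z_i,Z_j)=\xi_{\beta,i}^T\varphi(X_i,Z_j).
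\end{gather*}

(a) The kernel $k_\beta$ is centered in its first argument, because $\varphi(X,z)$ is a function of $U_\beta$. Lemma~\ref{l:mart}, with $a=O(\omega)$, gives $A=O(r\sqrt{\ell/n})=O(r^2)$. Also $Q=O(r^2)$.

(b) Let $I=B^c$. Conditioning on $U_\beta$ and using (A3), we see that the integral in $Q$ is at least $c\|\lambda_I\|^2$. With $\bar\varphi_j=\varphi(\cdot,Z_j)-b$,
\[
\|\lambda_I\|^2=\|b\|^2+\frac2{|I|}\sum_{j\in I}\langle b,\bar\varphi_j\rangle+\frac1{|I|^2}\sum_{j\in I}\|\bar\varphi_j\|^2+\frac1{|I|^2}\sum_{j,l\in I,\ j\ne l}\langle\bar\varphi_j,\bar\varphi_l\rangle .
\]
The function $|\varphi(x,z)-b(x)|$ is $O(1/h)$, and its integral in either argument is $O(1)$. Hence $\langle b,\bar\varphi_j\rangle=O(\omega)$, $\|\bar\varphi_j\|^2=O(1/h)$, and the kernel of the double sum satisfies Lemma~\ref{l:mart} with $a=0$. Hoeffding's inequality and that lemma give
\[
\|\lambda_I\|^2=\|b\|^2+|I|^{-1}\E\|\bar\varphi_1\|^2+O(r\sqrt{\ell/n}).
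\]
By (A3), the eigenvalues of $Pg_0g_0^T=\E[w^2\Pi^T\{G(U_\beta;\beta)+o(1)\}\Pi]$ are at least $c/h$. Thus $\E\|\bar\varphi_1\|^2\gtrsim1/h$, and (b) follows from \eqref{e:exp}.

(c) Keep $x$, $Z$ and $h$ fixed, and move from $\beta_0$ to $\beta$. Then $T$ changes by $O(\delta/h)=O(1)$, so only points with $T=O(1)$ at both parameters matter. At such points $w$ changes by $O(\delta/h^2)$. The quantities $\tau$, $\xi_\beta$, $F_X(m_\beta(X))$, $\bar F$ and both factors in \eqref{e:taylor} change by $O(\delta)$. It follows that $H$ changes by $O(\delta/h)$ and, by \eqref{e:mean}, that $Pg_0$ changes by $O(h\delta)$.

Therefore the change in $\varphi(x,\cdot)$ is $\delta/h$ times a local function with mean $O(h^2)$. The same holds for the change in $k_\beta(z,\cdot)$, which is still centered in its first argument. By \eqref{e:bern}, $\lambda_I$ changes by $O(\delta(h+s/h))$ uniformly in $x$, so $Q$ changes by $O(r\delta(h+s/h))$. By Lemma~\ref{l:mart}, $A$ changes by $O(\delta(h+s/h)\sqrt{\ell/n})$. Since $\sqrt{\ell/n}\le r$, (c) follows from \eqref{e:exp}.
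\end{proof}

\subsection*{S4\quad The oracle criterion}
We use the following parametric result (van der Vaart, 1998, Theorem~5.23 with its footnote; see also Lemma~19.31). Let $l_\theta(z)$ be Lipschitz in $\theta$ near $\theta_0$, with a square-integrable constant. Let it be differentiable at $\theta_0$ in $P$-probability, with derivative $\dot l$. Suppose that
\[
Pl_\theta=Pl_{\theta_0}+\tfrac12(\theta-\theta_0)^TW(\theta-\theta_0)+o(|\theta-\theta_0|^2)
\]
with $W$ positive definite. Then any consistent $\hat\theta$ that minimizes the sample mean of $l_\theta$ to within $o_P(1/n)$ satisfies $\sqrt n(\hat\theta-\theta_0)\cd N(0,W^{-1}P[\dot l\dot l^T]W^{-1})$.

\begin{lemma}\label{l:oracle}
The functions $l_\theta(Z)=\psi(Y-m_{\beta(\theta)}(X))$ satisfy these conditions, with $W=W_0$ and $P[\dot l\dot l^T]=M_0$. Moreover, uniformly in $\beta\in\B$,
\begin{equation}\label{e:growth}
\tilde S(\beta)-\tilde S(\beta_0)\ge c\delta^2-C\ell/n.
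\end{equation}
\end{lemma}
\begin{proof}
The Lipschitz property follows from (A2) and (R). Write $L(\beta)=\E\tilde S(\beta)$, $v=\beta-\beta_0$ and $e(U)=\E[X\mid U]$, and let $\|\Delta\|_F^2=\E[\Delta^TF(U;\beta_0)\Delta]$. The model gives $\E[\xi_{\beta_0}\mid X]=0$. Hence, for any function $\Delta$ of $X$ that is uniformly $O(\delta)$,
\begin{equation}\label{e:quad}
\E\psi(Y-\mu(U)-\Delta)-L(\beta_0)=\tfrac12\|\Delta\|_F^2+O(\delta^3).
\end{equation}
Since $\beta_0^TV=0$, we have $U_\beta=\beta^Te(U)+v^TV$. So
\[
m_\beta(X)-\mu(U)=\mu'(U)\,v^TV+\chi(U)+O(\delta^2),\qquad \chi(U)=\mu_\beta(\beta^Te(U))-\mu(U)=O(\delta).
\]
The first two terms on the right are orthogonal for $\|\cdot\|_F$.

We claim that $\|\chi\|_F=o(\delta)$. Extend $\mu$ linearly beyond its interval. Given $\eta>0$, choose a bounded Lipschitz $\tilde e$ with $\|\tilde e(U)-e(U)\|\le\eta$. Then
\[
\mu\big(U_\beta-v^T\tilde e(U_\beta)\big)-\mu(U)=\mu'(U)\,v^TV+\mu'(U)\,v^T(e-\tilde e)(U)+O_\eta(\delta^2).
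\]
The first term on the left is a function of $U_\beta$, so its risk is at least $L(\beta)$. Comparing the two risks by \eqref{e:quad} gives $\|\chi\|_F^2\le C\eta^2\delta^2+O_\eta(\delta^3)$. This proves the claim.

Now $v=J(\theta-\theta_0)+O(\delta^2)$. Thus $l_\theta$ is differentiable at $\theta_0$ in $L^2$, with $\dot l=-\xi_{\beta_0}^T\mu'(U)\,J^TV$ and $P[\dot l\dot l^T]=M_0$. By \eqref{e:quad}, the quadratic expansion holds with $W=W_0$, which is positive semidefinite and invertible.

By the model, (A2) and (A4), the continuous function $L$ has $\beta_0$ as its only minimizer on $\B$. Hence $L(\beta)-L(\beta_0)\gtrsim\delta^2$ throughout $\B$. By Hoeffding's inequality, $\tilde S(\beta)-\tilde S(\beta_0)$ is within $O(\delta\sqrt{\ell/n})$ of its mean, and \eqref{e:growth} follows.
\end{proof}

\subsection*{S5\quad Proof of Theorem~\ref{t:main}}
We first assume that $\hat h\le\bar h_n$ with probability tending to one, as is true in case (i), and we work on that event.

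\emph{Step 1: locating the index and the bandwidth.} We claim that $\omega\lesssim\delta+\|b\|$. This is clear if $\mu$ is affine or if $\delta$ is bounded away from zero. Otherwise, take a closed interval, interior to the support of $U$, on which $\mu''\ne0$. Let $\nu_2=\int t^2K(t)\,dt$. For $u$ in that interval and $\beta$ near $\beta_0$, the symmetry of $K$ and \eqref{e:mean} give
\begin{align*}
H&=f_\beta(u)\operatorname{diag}(1,\nu_2)\otimes F(u;\beta)+o(1),\\
Pg_0&=\tfrac12h^2f_\beta(u)\,(\nu_2,0)^T\otimes F(u;\beta)\mu_\beta''(u)+o(h^2).
\end{align*}
So $b=\frac12\nu_2h^2\mu_\beta''(u)+o(h^2)$ there, and $\|b\|\gtrsim h^2$. This proves the claim.

Put $\sigma^2=\delta^2+\|b\|^2+(nh)^{-1}$. Then $\omega\lesssim\sigma$ and $r\lesssim\ell^{1/2}\sigma$. Also $s^3\le\ell^{-1/2}(nh)^{-1}$, because $nh\ge\ell^4$. Hence $r^2\kappa=o(\sigma^2)$ and $r\sqrt{\ell/n}\lesssim\sigma\ell/\sqrt n$. Proposition~\ref{p:R}(b) and \eqref{e:growth} now give
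\[
\hat S(\beta,h)-\tilde S(\beta_0)\ge c\sigma^2-C\ell^2/n .
\]
At $(\beta_0,n^{-1/5})$, the left side is $O(\ell n^{-4/5})$ by Proposition~\ref{p:R}(a). The estimator therefore has $\sigma^2\lesssim\ell n^{-4/5}$, and so it satisfies
\begin{equation}\label{e:loc}
\delta+\omega\lesssim\ell^{1/2}n^{-2/5},\qquad h\gtrsim n^{-1/5}/\ell .
\end{equation}

\emph{Step 2: comparison with the oracle.} Take $h=\hat h$ and any $\beta$ with $\delta\lesssim\ell^{1/2}n^{-2/5}$. Then $\delta\le h$ and $r\lesssim\ell n^{-2/5}$, so that
\[
r^2\kappa\lesssim\ell^3n^{-21/20},\qquad rs/h\lesssim\ell^3n^{-3/5}.
\]
If $\mu$ is not affine, \eqref{e:loc} also gives $rh\lesssim\ell^2n^{-3/5}$. If $\mu$ is affine, then $h\le\ell^{-4}$ and $rh=h^2\delta+(\ell h/n)^{1/2}\le\ell^{-2}\delta+\ell^{-3/2}n^{-1/2}$. In both cases, Proposition~\ref{p:R}(c) yields
\begin{equation}\label{e:flat}
|R(\beta,\hat h)-R(\beta_0,\hat h)|\lesssim\frac{\delta^2}{\ell^2}+\frac1{n\ell}.
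\end{equation}
Let $\beta^*$ minimize $\tilde S$ on $\B$. By \eqref{e:growth}, $|\beta^*-\beta_0|^2\lesssim\ell/n$, so $\beta^*\in\beta(\Theta)$. Hence $\hat S(\hat\beta,\hat h)\le\hat S(\beta^*,\hat h)+o(1/n)$. Applying \eqref{e:flat} at $\hat\beta$ and at $\beta^*$, we get
\[
\tilde S(\hat\beta)-\tilde S(\beta^*)\le C\ell^{-2}|\hat\beta-\beta_0|^2+o(1/n).
\]
By \eqref{e:growth}, the left side is at least $c|\hat\beta-\beta_0|^2-C\ell/n$. Thus $|\hat\beta-\beta_0|^2\lesssim\ell/n$, and the right side is $o(1/n)$. So $\hat\theta$ is consistent and minimizes the oracle criterion to within $o_P(1/n)$. Lemma~\ref{l:oracle} and the parametric theorem give the limit law. This completes case (i).

\emph{Step 3: no upper limit on the bandwidth.} In case (ii), condition (B) at $(\beta_0,\infty)$ shows that $\mu$ is not affine. Any sequence $\bar h_n\to0$ is then allowed above, so it suffices to prove that $\hat h\to0$ almost surely.

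Fix $h_0>0$ and consider $h\in[h_0,\infty]$, so that $(\beta,1/h,x)$ ranges over a compact set. Use $T=U_\beta-u$ and the weight $w=K(T/h)$. By continuity and compactness, the constant line $\mu_\beta(u)$ has weighted mean loss at most some $c_1<\sup\psi$. The first paragraph of the proof of Lemma~\ref{l:fit} therefore confines all minimizers of \eqref{e:local} to a fixed ball. On that ball, \eqref{e:local} divided by $n-1$ converges almost surely to its jointly continuous expectation, uniformly in all parameters and in $i$.

Work on the event of probability one on which this holds for every $h_0$, the empirical measures converge weakly to $P$, and $\hat S(\beta_0,n^{-1/5})\to L(\beta_0)$. The last property comes from Proposition~\ref{p:R}(a). Suppose that $(\hat\beta,\hat h)\to(\beta,h)$ along a subsequence, with $h\in(0,\infty]$. By the uniqueness in (B), for almost every $x$, the fits at any points $x_n\to x$ converge to $\mu_{\beta,h}(\beta^Tx)$, whichever observation is left out. Apply Fatou's lemma to a Skorokhod representation of the empirical measures. Along the subsequence,
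\[
\liminf\hat S(\hat\beta,\hat h)\ge\E\psi\big(Y-\mu_{\beta,h}(U_\beta)\big)>L(\beta_0),
\]
where the strict inequality follows from the model, (A4) and (B). This contradicts $\hat S(\hat\beta,\hat h)\le\hat S(\beta_0,n^{-1/5})+o(1/n)$. Hence $\hat h\to0$, and the proof is complete.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{Proceedings of Machine Learning Research} \textbf{125}, 610--626.
\item Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
\item Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric M-estimation in single-index regression. \emph{Journal of Statistical Planning and Inference} \textbf{136}, 730--769.
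\item Feldman, V. and Vondr\'ak, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{Proceedings of Machine Learning Research} \textbf{99}, 1270--1279.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} \textbf{14}, 1--16.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Annals of Statistics} \textbf{21}, 157--178.
\item Hong, H., Scealy, J. L., Wood, A. T. A. and Yang, Y. (2025). A robust extrinsic single-index model for spherical data. arXiv:2503.24003.
\item Hristache, M., Li, W. and Patilea, V. (2016). A semiparametric single-index estimator for a class of estimating equation models. arXiv:1608.04244.
\item Ichimura, H. and Lee, S. (2010). Characterization of the asymptotic distribution of semiparametric M-estimators. \emph{Journal of Econometrics} \textbf{159}, 252--266.
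\item Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. \emph{Mathematical Methods of Statistics} \textbf{8}, 407--425.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} \textbf{14}, 1139--1151.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} \textbf{20}, 595--601.
\item Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
\end{list}

\end{document}
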